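# Diversification and the Complexity of Approximate Commitment under Law-Invariant Convex Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Stackelberg game with convex risk measures, the follower mixes its actions to hedge environmental uncertainty, and approximating the leader's value against exact responses is NP-hard. We study the problem of finding a commitment and an $\epsilon$-optimal response that give the leader its optimistic value up to $\epsilon$. For all law-invariant convex-risk utilities that can be evaluated efficiently, we give an algorithm whose running-time exponent is proportional to one quantity, the *diversification number*. Under Gap-ETH, we prove a lower bound for every such utility that matches up to constant factors in the exponent, the accuracy and the reward range. For rewards in $[0,1]$ and small $\epsilon$, the optimal exponent is $\Theta(1+\theta/\epsilon)$ for entropic utility and $\Theta(\log(1/\alpha)/\epsilon^2)$ for CVaR at level $\alpha\le 1/2$. Under the same hypothesis, a polynomial-time approximation scheme exists for every bounded reward range exactly when both players disregard events of vanishing probability. For a risk-neutral leader, the scheme also handles exact responses, with any tie-breaking, after most small perturbations of the follower's rewards along one specified direction.

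## 1 Introduction

Applications of Stackelberg games rely on being able to compute an optimal commitment. With risk-neutral players, one linear program per follower action suffices [7]. Sinha [21] introduced convex-risk utility Stackelberg games (CUSGs), in which each strategy profile produces a random reward and each player applies its own risk criterion. The follower may then strictly prefer a mixed response. Sinha proves that constant-additive approximation against exact responses is NP-hard, even for entropic utility. That paper also gives a nonconvex mathematical program and a gradient method whose guarantee assumes that a global optimum is reached. This leaves open which risk attitudes admit an efficient algorithm with a guarantee, and at what cost.

We answer this question for law-invariant utilities, which depend only on the distribution of the reward. We allow both players an additive error $\epsilon$ and call the resulting profile an *$\epsilon$-solution*. The answer depends on the diversification number $s_\rho(\epsilon,R)$ of a utility $\rho$. It is the number of independent all-or-nothing bets over which a reward in $[0,R]$ must be spread before the player loses at most $\epsilon$ from the gamble. Write $s$ for the larger of the two players' numbers and $N$ for the input length. For rewards in $[0,1]$ we prove two bounds.

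* If the utilities can be evaluated in polynomial time, then for fixed $\epsilon$ an $\epsilon$-solution can be found in time $N^{O(s(\epsilon/32,\,7))}$ (Theorem 3).
* Under Gap-ETH, time $N^{\Omega(s(C\epsilon,\,1))}$ is necessary whenever $s(C\epsilon,1)>C$, for a constant $C$ (Theorem 2).

The constants in the exponents do not depend on the utilities or on $\epsilon$. For small $\epsilon$, the two bounds give the following exponents.

| Utility | Optimal exponent of $N$ under Gap-ETH |
|---|---|
| Entropic, parameter $\theta$ | $\Theta(1+\theta/\epsilon)$ |
| Mean-semideviation, weight $\gamma_s$ | $\Theta(1+\gamma_s^2/\epsilon^2)$ |
| CVaR, level $\alpha\le 1/2$ | $\Theta(\log(1/\alpha)/\epsilon^2)$ |
| $(1-\gamma_w)\,\mathbb E X+\gamma_w\operatorname{ess\,inf}X$ | no polynomial algorithm once $\epsilon<\gamma_w/(2C)$ |

The algorithm rests on a structural result (Theorem 1). Every response can be replaced by one with $O(s)$ actions at little loss to either player. The follower's optimal value also has a near-tight dual certificate described by $O(s)$ action pairs and $O(s)$ numbers. Neither bound depends on the number of actions or samples, and no smoothness, strict concavity or uniqueness is assumed.

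Finally, we return to exact responses when the leader is risk-neutral. Add a multiple $t$ of the leader's expected reward to the follower's reward. For all $t$ outside a few short intervals, our algorithm finds a commitment that is near-optimal against *every exact* best response (Theorem 4).

## 2 Related Work

**Games with Risk Measures.** The model and the hardness of exact responses are due to Sinha [21]. Gangwani and Sinha [12] give quasi-polynomial approximation schemes for simultaneous-move games with mean-semideviation, mean-deviation and CVaR. Chen [6] gives an exact linear program for persuading a CVaR receiver, and a sampling scheme with approximate incentive constraints. There the receiver chooses a pure action. We know of no earlier polynomial-time approximation scheme for CUSGs.

**Sparse Approximation.** Sampling gives supports logarithmic in the size of the game, and hence quasi-polynomial algorithms [1, 8]. Approximate Carathéodory theorems remove the logarithm for suitable norms [2, 20]. We need a dual certificate as well as a sparse mixture, at the rate appropriate to each risk measure. Our proof uses the minimax concave penalty [22]. The idea of deriving sparsity from second-order conditions for a concave penalty appears in [5, 17], and [5] uses a trace bound for quadratic portfolio risk. The new step is a binomial smoothing that makes this idea apply to every law-invariant convex risk measure and produces the certificate.

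**Lower Bounds.** Covering a formula by random blocks of clauses follows Chalermsook et al. [4]. Forcing a nearly uniform strategy with subset tests goes back to Althöfer [1] and is used for Nash equilibria by Braverman, Ko and Weinstein [3]. In our reduction, a player's wish to diversify forces the response to cover many blocks.

## 3 Preliminaries and Model

**Convex-Risk Utilities.** A convex-risk utility $\rho$ is a concave, monotone functional on the bounded random variables of a standard atomless probability space, with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. It is therefore $1$-Lipschitz in the supremum norm. *All utilities in this paper are law-invariant.* A utility is coherent if it is also positively homogeneous. Our examples are entropic utility $-\theta^{-1}\log\mathbb E e^{-\theta X}$, mean-semideviation $\mathbb EX-\gamma_s\mathbb E(\mathbb EX-X)_+$, and $\mathrm{CVaR}_\alpha$, the mean of the lowest $\alpha$-fraction of outcomes.

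Let $\mathcal H$ be the set of polynomials $h$ that are convex and nondecreasing on $[0,1]$, with $h(0)=0$ and $h(1)=1$. For $X\ge a$, put
$$\rho_h(X)=a+\int_a^\infty h(\mathbb P(X>u))\,du .$$
We use three standard facts [11, Chapter 4; 14; 15].

* **(R1)** If $X$ is below $Y$ in convex order, meaning $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all convex $\varphi$, then $\rho(Y)\le\rho(X)$.
* **(R2)** $\rho(X)=\inf_{h\in\mathcal H}\{\rho_h(X)+\Lambda(h)\}$, where $\Lambda(h)=\sup_X\{\rho(X)-\rho_h(X)\}$.
* **(R3)** If $W$ is uniform on $[0,1]$, then $\rho_h(X)\le\mathbb E[h'(W)X]$. Equality holds when $X$ is a nonincreasing function of $W$.

Fact (R2) is the Kusuoka representation, usually stated with continuous convex $h$. Polynomials suffice because the Bernstein polynomials of such an $h$ lie in $\mathcal H$, dominate $h$ and converge to it uniformly.

**The Game.** The leader $L$ and follower $F$ have action sets $A_L,A_F$ of sizes $n_L,n_F$. The environment $\xi$ equals $\xi_k$ with probability $p_k>0$, for $k=1,\dots,K$. We identify functions of $\xi$ with vectors in $\mathbb R^K$. Player $\nu$ has rewards $u_\nu(i,j)\in[0,1]^K$, and a mixed profile $(x,y)$ gives it
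$$g_\nu(x,y)=\sum_{i,j}x_iy_j\,u_\nu(i,j),\qquad U_\nu(x,y)=\rho_\nu(g_\nu(x,y)).$$
The probabilities and rewards are rational, with total encoding length $N$. A strategy $y$ is an *$\epsilon$-response* to $x$ if $U_F(x,y)\ge\max_{y'}U_F(x,y')-\epsilon$. The optimistic value $V^+$ is the maximum of $U_L(x,y)$ over pairs in which $y$ is a $0$-response to $x$. It is attained by compactness.

**Definition 1.** An *$\epsilon$-solution* is a pair $(x,y)$ such that $y$ is an $\epsilon$-response to $x$ and $U_L(x,y)\ge V^+-\epsilon$.

**Dual Certificates.** For $q\in\Delta_K$, let $\alpha_\rho(q)=\max_{X\in[0,1]^K}\{\rho(X)-q\cdot X\}$, and write $\alpha_F$ for $\alpha_{\rho_F}$. Supergradients of $\rho$ on $\mathbb R^K$ are probability vectors, so $\rho(X)=\min_q\{q\cdot X+\alpha_\rho(q)\}$ on $[0,1]^K$. The minimax theorem gives
$$\max_yU_F(x,y)=\min_{q\in\Delta_K}\overline U_q(x),\qquad \overline U_q(x):=\alpha_F(q)+\max_{j\in A_F}q\cdot g_F(x,e_j).\tag{1}$$
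Thus each $q$ certifies an upper bound on the follower's value, and this bound is convex in $x$.

## 4 Diversification and Sparse Certificates

Let $X$ take finitely many values in $[0,R]$. Let $X^{(T)}$ be the average of $T$ variables that, given $X$, are independent, take values in $\{0,R\}$ and have mean $X$.

**Definition 2 (Diversification number).** Set
$$\pi_\rho(T,R)=\sup_X\{\rho(X)-\rho(X^{(T)})\},\qquad s_\rho(\epsilon,R)=\min\{T\ge1:\pi_\rho(T,R)\le\epsilon\},$$
with $\min\emptyset=\infty$. For a game, $s(\epsilon,R)=\max\{s_{\rho_L}(\epsilon,R),s_{\rho_F}(\epsilon,R)\}$.

By exchangeability and concavity, $\pi_\rho$ is nonincreasing in $T$. Among variables in an interval with a given mean, the one supported on the endpoints is largest in convex order, and independent sums preserve this order. Suppose that, given $\xi$, the variable $Y$ is an average of $T$ i.i.d. variables of mean $X(\xi)$ lying in a fixed interval of length $R$. Then (R1) gives
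$$\rho(X)-\pi_\rho(T,R)\le\rho(Y)\le\rho(X).\tag{2}$$

The next two propositions compute the diversification number and determine when it is finite. Proofs omitted from the main text are in Appendix A.

**Proposition 1 (Standard utilities).**

1. For entropic utility, $\min\{\theta R^2/(10T),\,R/5\}\le\pi_\rho(T,R)\le\theta R^2/(8T)$.
2. For coherent $\rho$, let $\bar\sigma_T$ be the average of $T$ independent fair signs. Then $\frac R2|\rho(\bar\sigma_T)|\le\pi_\rho(T,R)\le R\,|\rho(\bar\sigma_T)|$.

For $1\le R\le7$ and $\epsilon$ below an absolute constant, $s_\rho(\epsilon,R)$ therefore has the order shown in the first three rows of the table. In the last row, it is infinite for $\epsilon<\gamma_w/2$.

We say that $\rho$ *disregards vanishing events* if, for every $R>0$, $\rho(-R\mathbf 1_E)\to0$ as $\mathbb P(E)\to0$. This is a form of the Lebesgue property [14].

**Proposition 2 (Finiteness).** The number $s_\rho(\epsilon,R)$ is finite for all $\epsilon,R>0$ if and only if $\rho$ disregards vanishing events.

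We next define our certificates. Given rewards $X_a\in[0,1]^K$ indexed by a finite set $A$, write $X_z=\sum_az_aX_a$. For $z\in\Delta(A)$ and $\omega\in\Delta(\{0,\dots,T\})$, put
$$q(z,\omega)=\sum_{\ell=0}^T\omega_\ell\,p^{z,\ell},\qquad p^{z,\ell}_k\ \propto\ p_k\,(1+X_z(\xi_k))^\ell\,(2-X_z(\xi_k))^{T-\ell}.\tag{3}$$
Here $p^{z,\ell}$ is the posterior distribution of $\xi$ after $\ell$ heads in $T$ tosses of a coin with bias $(1+X_z(\xi))/3$.

**Theorem 1 (Sparse mixtures and certificates).** *Let $T\ge2$ and $\eta>0$. Consider one or two players $\nu$, each with $\pi_{\rho_\nu}(T,7)\le\eta$, rewards $X^\nu_a\in[0,1]^K$ for $a\in A$, and a vector $c^\nu\in\mathbb R^A$. Let*
$$\mathrm{OPT}=\max_{z\in\Delta(A)}\min_\nu\{\rho_\nu(X^\nu_z)-c^\nu\cdot z\}.$$
*There is $z\in\Delta(A)$ with at most $8T$ nonzero entries such that:*

*(a) $\rho_\nu(X_z^\nu)-c^\nu\cdot z\ge\mathrm{OPT}-9\eta$ for each $\nu$;*

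*(b) if there is one player, then for some $\omega$ the distribution $q=q(z,\omega)$ satisfies*
$$q\cdot X_a+\alpha_\rho(q)-c_a\le\mathrm{OPT}+12\eta\qquad\text{for every }a\in A.$$

The proof replaces each reward by a noisy version with $T+1$ values. By law invariance, all kinks of the utility then involve only $T$ probabilities. We maximize the resulting objective plus a small convex bonus. Along directions that fix these probabilities to first order, the curvature is controlled by $\pi_\rho$. The second-order condition then forces a small support, and the first-order condition supplies the certificate.

## 5 Hardness of Approximation

**Source Problem: Gap 3-SAT.** We use randomized Gap-ETH [9, 16; see 4, Conjecture 2.5] in the following form. There are constants $\delta,\gamma\in(0,1)$ and $d\ge1$ such that no randomized $O(2^{\delta n})$-time algorithm distinguishes two kinds of 3-CNF formulas on $n$ variables, with each variable in at most $d$ clauses. Yes-instances are satisfiable. In no-instances, every assignment violates at least $\gamma n$ clauses. The occurrence bound comes from the linear-size reduction of [19].

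**A Gadget That Rewards Spreading.** Fix $T$. For a nonnegative vector $w$, let $\operatorname{tail}(w)$ be the sum of all but its $T$ largest entries.

**Lemma 1.** *Let $\eta>0$ be rational with $\pi_\rho(T,1)>\eta$, and put $\kappa=\eta/4$. There are $M\ge T$ and random variables $Z_1,\dots,Z_M\in\{\kappa,1-\kappa\}$ with a rational joint law and the following property. Put $\bar Z=\frac1M\sum_bZ_b$ and $v=\rho(\bar Z)$. Every $w\ge0$ with $\sum_bw_b\le1$ satisfies*
$$\rho\Big(\sum_bw_bZ_b\Big)\le\min\{v,\ v-\eta/2+\operatorname{tail}(w)\}.\tag{4}$$

**Reduction to a CUSG.** Fix $C_1\ge1$ with $de^{-C_1}\le\gamma/4$, and put $c_0=\gamma^2/(48d^2C_1^2)$. Suppose $T\ge C_1$ and let $r=\lfloor T/C_1\rfloor$. By padding, with $\gamma$ halved in advance, we may assume that $r$ divides $n$. Partition the variables into $m=n/r$ *groups* of size $r$. Form $M$ *blocks*, placing each clause in each block independently with probability $1/r$. If a block is unsatisfiable, we reject the formula at once.

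A leader action is a group $\ell$ together with an assignment to its variables. The follower has two kinds of actions.

* A *block action* is a block together with an assignment to its variables that satisfies all its clauses.
* An *audit action* is a set $S$ of groups. We write $\chi(\ell,S)=\mathbf 1_{\{\ell\in S\}}-|S|/m$.

A leader action and a block action *conflict* if they disagree on some variable. Let $\operatorname{conf}(x,y)$ be the probability of a conflict. Let $w_b$ be the mass that $y$ puts on block $b$, and write $\operatorname{tail}(y)=\operatorname{tail}(w)$. Finally, let $\tau(x)=\max_S\mathbb E_x\chi(\ell,S)$. This is the total variation distance between the group marginal of $x$ and the uniform distribution.

**Lemma 2.** *For fixed $T$ and $M$, the following holds with probability $1-o(1)$. Every block has at most $2dm$ clauses. If the formula is a no-instance, then every profile with $\tau(x)\le c_0/2$ satisfies $\operatorname{conf}(x,y)\ge\frac{c_0}{2}\operatorname{tail}(y)$.*

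**Theorem 2 (Lower bound).** *Assume Gap-ETH. There are constants $c,C>0$ such that the following holds for all law-invariant convex-risk utilities $\rho_L,\rho_F$ and all rational $\epsilon>0$. If $T$ is an integer with $C\le T<s(C\epsilon,1)$, then no randomized algorithm finds $\epsilon$-solutions in time $O(N^{cT})$.*

*Proof.* Take an integer $C>\max\{C_1,16/c_0\}$ and put $\eta=C\epsilon$. Some player has $\pi_\rho(T,1)>\eta$. In particular, $\eta<1$ and $\epsilon<1/16$. Apply Lemma 1 to this player and take $(Z_1,\dots,Z_M)$ as the environment. This finite object does not depend on the formula. The rewards depend on which player was selected.

| Selected player | Reward of | Block action in block $b$ | Audit action $S$ |
|---|---|---|---|
| Follower | follower | $Z_b$ | $\bar Z+\kappa\chi(\ell,S)$ |
| | leader | $\mathbf 1_{\{\text{no conflict}\}}$ | $0$ |
| Leader | follower | $\frac12\mathbf 1_{\{\text{no conflict}\}}$ | $\frac12(1+\chi(\ell,S))$ |
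| | leader | $Z_b$ | $0$ |

All rewards lie in $[0,1]$. We claim that in a yes-instance every $\epsilon$-solution satisfies
$$\operatorname{tail}(y)\ge\eta/4,\qquad\tau(x)\le8/C,\qquad\operatorname{conf}(x,y)\le2\epsilon.\tag{5}$$
Fix a satisfying assignment. In the *honest profile*, the leader picks a uniform group, the follower picks a uniform block, and both use this assignment. For a general profile, let $\mu$ be the mass on audit actions and abbreviate $\tau=\tau(x)$.

Suppose the follower was selected. Its reward is at most $\sum_b(w_b+\mu/M)Z_b+\kappa\mu\tau$, so (4) gives $U_F(x,y)\le v+\kappa\mu\tau$. Its best audit gives $v+\kappa\tau$. The honest response is therefore optimal against the honest commitment, and $V^+=1$. In an $\epsilon$-solution, the leader's condition gives $\mu+\operatorname{conf}(x,y)\le\epsilon$. The follower's condition gives $\kappa(1-\mu)\tau\le\epsilon$, so $\tau\le8/C$. Audit rewards are at most $1$, so (4) also gives
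$$v-\epsilon\le U_F(x,y)\le v-\eta/2+\operatorname{tail}(y)+\mu.$$
Hence $\operatorname{tail}(y)\ge\eta/2-2\epsilon\ge\eta/4$.

Suppose the leader was selected. The honest response is again optimal, so $V^+\ge v$. By (4), an $\epsilon$-solution has $\operatorname{tail}(y)\ge\eta/2-\epsilon\ge\eta/4$. By switching to its best audit, the follower gains at least $\frac12[(1-\mu)\tau+\operatorname{conf}(x,y)]$. This gain is at most $\epsilon$, and $1-\mu\ge\operatorname{tail}(y)\ge\eta/4$. So (5) holds in this case too.

In a no-instance, on the event of Lemma 2, no profile satisfies (5). Such a profile would have $\tau<c_0/2$ and hence $\operatorname{conf}(x,y)\ge c_0C\epsilon/8>2\epsilon$. Running the algorithm and testing (5) therefore decides the source problem. Repetition makes the error probability small.

The leader has $m2^r$ actions and the follower has at most $M2^{6dm}+2^m$. For large $n$, this gives $N\le2^{7dm}\le2^{14dC_1n/T}$. Construction, solution and testing take time $2^{O(c+1/T)n}$, where the implied constant depends only on $d$ and $\gamma$. For small $c$ and large $C$, this contradicts Gap-ETH. ∎

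## 6 Equilibrium Computation

**The Approximation Scheme.** In this section we assume that each utility is *efficiently evaluable*. This means that its value on a finitely supported rational distribution can be computed to $b$ bits in time polynomial in $b$ and the input length. All utilities in the table, with rational parameters, have this property.

Put $\eta=\epsilon/32$ and let $T\ge\max\{2,s(\eta,7)\}$. Call a probability vector *simple* if it has at most $8T$ nonzero entries, all multiples of $1/\lceil8T^2/\eta\rceil$. Apply (3) with $A=A_L\times A_F$ and $X_{ij}=u_F(i,j)$, and let $\mathcal Q$ be the set of all $q(z,\omega)$ with $z$ and $\omega$ simple.

**Algorithm 1.**

1. For every simple $y\in\Delta(A_F)$, every $q\in\mathcal Q$ and every $v\in\eta\mathbb Z\cap[0,1]$, maximize to within $\eta$ the concave function
$$\phi(x)=\min\{U_L(x,y)-v,\ \ U_F(x,y)-\overline U_q(x)\},\qquad x\in\Delta(A_L).$$
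2. Evaluate $\phi$ at the resulting $x$ to within $\eta$. Accept the triple $(y,q,v)$ if the estimate is at least $-30\eta$.
3. Return the pair $(x,y)$ of an accepted triple with the largest $v$.

**Theorem 3 (Upper bound).** *Let $\rho_L,\rho_F$ be efficiently evaluable law-invariant convex-risk utilities. Given rational $\epsilon\in(0,1)$ and an integer $T\ge\max\{2,s(\epsilon/32,7)\}$, Algorithm 1 returns an $\epsilon$-solution in time $(n_Ln_FT/\epsilon)^{O(T)}\operatorname{poly}(N)$.*

The number of samples enters only through the fixed polynomial. The proof also covers the compact security games of [21], where the leader chooses marginal coverage probabilities. There each $g_F(x,e_j)$ is a mixture of the covered and uncovered reward vectors of target $j$. We take these $2n_F$ vectors as the $X_a$ and maximize $\phi$ over the coverage polytope.

**Corollary 1 (Dichotomy).** *Let the utilities be as in Theorem 3. If both disregard vanishing events, then for all fixed $R,\epsilon>0$, games with rewards in $[0,R]$ have $\epsilon$-solutions computable in polynomial time. Otherwise, under Gap-ETH, this fails for some fixed $R$ and $\epsilon$.*

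*Proof.* We may take $R$ to be an integer. Dividing the rewards by $R$ replaces $\rho$ by $\tilde\rho(X)=\rho(RX)/R$, and $\pi_{\tilde\rho}(T,R')=\pi_\rho(T,RR')/R$. Now combine Proposition 2 with Theorems 2 and 3. ∎

**Exact Responses.** Suppose that the leader is risk-neutral. Let $\Gamma_t$ be the game obtained by adding the sure amount $t\,\mathbb E\,u_L(i,j)$ to each follower reward $u_F(i,j)$. In $\Gamma_t$, the follower maximizes $U_F+tU_L$. Perturbing the follower's objective by a multiple of the leader's is a classical device of Molodtsov [see 18], and a similar conversion is used for contracts [10].

**Theorem 4 (Exact responses in perturbed games).** *Let the leader be risk-neutral, let $\rho_F$ be as in Theorem 3, and suppose that $\Gamma_t$ has rewards in $[0,1]$ for $0\le t\le\bar t$. Fix rational $\epsilon,\zeta\in(0,1)$ with $s_{\rho_F}(\epsilon\zeta/128,7)<\infty$. For every rational $t\in[0,\bar t]$ outside at most $3/\epsilon$ intervals of length $\zeta$, the following holds. Given $\Gamma_t$, one call to Algorithm 1 with accuracy $\epsilon\zeta/4$ yields a commitment $x$ such that every exact best response $y'$ in $\Gamma_t$ satisfies*
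$$U_L(x,y')\ge V^+(\Gamma_t)-\epsilon.$$

For an entropic follower and fixed parameters, the running time is $N^{O(1+\theta/(\epsilon\zeta))}$. The hard instances of [21] have an entropic follower and deterministic leader rewards. Hence, for small $\epsilon$, no polynomial-time algorithm can give this guarantee for all $t$ unless P = NP.

## 7 Conclusion

For law-invariant convex risk, the amount of diversification that the players need bounds the size of responses and certificates. Under Gap-ETH, it also determines the cost of finding an $\epsilon$-solution, up to constant factors in the exponent, the accuracy and the reward range. For the utilities in the table, the exponent is determined up to a constant factor. We do not know whether the range factor $7$ can be removed in general. Extending Theorem 4 to risk-averse leaders is also open.

## A Missing Proofs

### Proof of Theorem 1

We drop the superscript $\nu$ when the player is fixed.

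**Step 1: a smooth objective.** Fix $z\in\Delta(A)$. Given $\xi$, let $b_1,\dots,b_T$ be independent coins with bias $\beta=(1+X_z)/3\in[1/3,2/3]$. Put
$$B=b_1+\dots+b_T,\qquad Y_z=3B/T-1,\qquad S_\ell(z)=\mathbb P(B\ge\ell).$$
Given $\xi$, both $Y_z$ and $2Y_z-X_z$ are averages of $T$ i.i.d. variables in $[-3,4]$ with mean $X_z$. By (2),
$$\rho(Y_z),\ \rho(2Y_z-X_z)\ \in\ [\rho(X_z)-\eta,\ \rho(X_z)].\tag{6}$$
Let $f(z)=\min_\nu\{\rho_\nu(Y^\nu_z)-c^\nu\cdot z\}$. Then $\mathrm{OPT}-\eta\le\max f\le\mathrm{OPT}$.

By (R2), $f=\inf_if_i$, where $i=(\nu,h)$ ranges over the pairs with $\Lambda_\nu(h)<\infty$ and
$$f_i(z)=-1+\frac3T\sum_{\ell=1}^Th(S_\ell^\nu(z))+\Lambda_\nu(h)-c^\nu\cdot z.$$
Each $f_i$ is a polynomial in $z$. For $\ell\ge1$ we have $S_\ell\le1-3^{-T}$, and every $h\in\mathcal H$ is $3^T$-Lipschitz on $[0,1-3^{-T}]$. The $f_i$ therefore have a common Lipschitz constant on $\Delta(A)$. By compactness, some finite set $I$ of indices satisfies $\min_{i\in I}f_i\le f+\eta/2$ on $\Delta(A)$.

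Choose $\kappa>0$ with $\log|I|\le\kappa\eta/2$, and put
$$\Phi=-\frac1\kappa\log\sum_{i\in I}e^{-\kappa f_i},\qquad\lambda_i=e^{-\kappa(f_i-\Phi)}.$$
The $\lambda_i$ sum to one, and $\min_If_i-\eta/2\le\Phi\le\min_If_i$. Also $\sum_i\lambda_if_i-\Phi$ is the entropy of $\lambda$ divided by $\kappa$, which lies in $[0,\eta/2]$. Hence
$$f-\eta\ \le\ \Phi\ \le\ \sum_i\lambda_if_i\ \le\ f+\eta.\tag{7}$$

**Step 2: dual weights.** Fix $z$ and $i=(\nu,h)$. We have $1=S_0>S_1>\dots>S_{T+1}=0$. Define
$$Q_\ell=\frac{h(S_\ell)-h(S_{\ell+1})}{S_\ell-S_{\ell+1}}\quad(0\le\ell\le T),\qquad w_\ell=h'(S_\ell)\quad(1\le\ell\le T).$$
Convexity and monotonicity of $h$ give
$$Q_0\ge w_1\ge Q_1\ge\dots\ge w_T\ge Q_T\ge0.\tag{8}$$
Given $\xi$ and the coins, draw $W$ uniformly from $(S_{B+1},S_B)$. Then $W$ is uniform on $[0,1]$, the variable $Y_z$ is a nonincreasing function of $W$, and $\mathbb E[h'(W)\mid\xi,B]=Q_B$. By (R2) and (R3), for every function $Z$ of $(\xi,B)$,
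$$\mathbb EQ_B=1,\qquad\rho(Z)\le\mathbb E[Q_BZ]+\Lambda(h),\qquad f_i(z)=\mathbb E[Q_BY_z]+\Lambda(h)-c\cdot z.\tag{9}$$

Let $E_i=\mathbb E[Q_B(X_z-Y_z)]$. Taking $Z=2Y_z-X_z$ in (9) and using (6) gives
$$f_i(z)-E_i\ \ge\ \rho(2Y_z-X_z)-c\cdot z\ \ge\ f(z)-\eta.$$
Together with (7), this yields $\sum_i\lambda_iE_i\le2\eta$.

Put $B'=B-b_T$, $B''=B'-b_{T-1}$ and $D_i=\mathbb E[Q_{B'}-Q_{B'+1}]$. The coins are exchangeable and $\beta(1-\beta)\ge2/9$, so
$$E_i=3\,\mathbb E[Q_{B'+b_T}(\beta-b_T)]=3\,\mathbb E[\beta(1-\beta)(Q_{B'}-Q_{B'+1})]\ge\tfrac23D_i.$$
Thus, at every $z$,
$$\sum_i\lambda_iE_i\le2\eta,\qquad\sum_i\lambda_iD_i\le3\eta.\tag{10}$$

We need two further estimates:
$$\mathbb E|w_{B'+1}-Q_B|\le D_i,\qquad\mathbb E[w_{B''+1}-w_{B''+2}]\le3D_i.\tag{11}$$
The first holds because (8) places both $w_{B'+1}$ and $Q_B$ in $[Q_{B'+1},Q_{B'}]$. For the second, (8) bounds the left side by $\mathbb E[Q_{B''}-Q_{B''+2}]$, while
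$$D_i=\mathbb E\big[(1-\beta)(Q_{B''}-Q_{B''+1})+\beta(Q_{B''+1}-Q_{B''+2})\big]\ge\tfrac13\,\mathbb E[Q_{B''}-Q_{B''+2}].$$

**Step 3: derivatives.** With the $w_\ell$ held fixed, the function $\beta\mapsto\sum_\ell w_\ell\,\mathbb P(\mathrm{Bin}(T,\beta)\ge\ell)$ has first and second derivatives
$$T\,\mathbb E[w_{B'+1}\mid\beta]\qquad\text{and}\qquad T(T-1)\,\mathbb E[w_{B''+2}-w_{B''+1}\mid\beta].$$
Moving $z$ in a direction $v\in\mathbb R^A$ changes $\beta$ at rate $X_v/3$. Therefore
$$\partial_vf_i=\mathbb E[w_{B'+1}X_v]-c\cdot v.\tag{12}$$
If $\partial_vS_\ell=0$ for all $\ell$, the terms containing $h''$ vanish from the second derivative. In that case $\partial_v^2f_i=-H_i(v)$, where
$$H_i(v):=\frac{T-1}3\,\mathbb E\big[(w_{B''+1}-w_{B''+2})X_v^2\big].\tag{13}$$
By (8), $H_i$ is a positive semidefinite quadratic form on all of $\mathbb R^A$. By (11) and $X_a^2\le1$, its diagonal entries are at most $TD_i$. By (10), the diagonal entries of $H=\sum_i\lambda_iH_i$ are at most $3\eta T$.

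**Step 4: sparsity.** Let $\psi(t)=6\eta\int_0^t\min\{Tu,1\}\,du$. From now on, $z$ is a maximizer over $\Delta(A)$ of
$$\Phi(z)+\sum_a\psi(z_a).$$
Let $A'=\{a:0<z_a<1/T\}$. Let $\mathcal V$ be the space of vectors $v$ supported on $A'$ such that
$$\sum_av_a=0,\qquad c^\nu\cdot v=0,\qquad\partial_vS^\nu_\ell=0\qquad\text{for all }\nu\text{ and }1\le\ell\le T.$$
Then $\dim\mathcal V\ge|A'|-2T-3$.

For $v\in\mathcal V$, small steps along $\pm v$ stay in the simplex. All $\partial_vf_i$ vanish, so $\partial_v^2\Phi=\sum_i\lambda_i\partial_v^2f_i=-H(v)$. Since $\psi''=6\eta T$ on $(0,1/T)$, maximality of $z$ implies
$$6\eta T\,\|v\|_2^2\le H(v)\qquad(v\in\mathcal V).$$
Sum this over an orthonormal basis of $\mathcal V$. As $H$ is positive semidefinite, the right side sums to at most the trace of $H$ on $\mathbb R^{A'}$. Hence
$$6\eta T\,(|A'|-2T-3)\le3\eta T\,|A'|,$$
so $|A'|\le4T+6$. At most $T$ entries of $z$ are at least $1/T$. The support of $z$ therefore has size at most $5T+6\le8T$.

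**Step 5: part (a).** The bonus $\sum_a\psi(z_a)$ lies in $[0,6\eta]$ on the whole simplex. By (7),
$$f(z)\ge\Phi(z)-\eta\ge\max\Phi-7\eta\ge\max f-8\eta\ge\mathrm{OPT}-9\eta.$$
Since $\rho_\nu(X_z^\nu)\ge\rho_\nu(Y_z^\nu)$, part (a) follows.

**Step 6: part (b).** Suppose that there is one player. Put
$$\bar Q_\ell=\sum_i\lambda_iQ^i_\ell,\qquad\bar\Lambda=\sum_i\lambda_i\Lambda(h_i),\qquad\omega_\ell=\bar Q_\ell\,\mathbb P(B=\ell).$$
By (8) and (9), $\omega$ is a probability vector. The distribution $q=q(z,\omega)$ satisfies $q\cdot X=\mathbb E[\bar Q_BX]$ for every $X\in\mathbb R^K$. Thus (9) gives $\alpha_\rho(q)\le\bar\Lambda$.

Fix $a\in A$ and let $v=e_a-z$. Since $0\le\psi'\le6\eta$, the first-order condition at $z$ gives $\sum_i\lambda_i\partial_vf_i\le6\eta$. In (12), replace $w_{B'+1}$ by $Q_B$. By (10), (11) and $|X_v|\le1$, this changes the weighted sum by at most $3\eta$. Hence
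$$q\cdot X_a-c_a\le q\cdot X_z-c\cdot z+9\eta.$$
Finally, (7), (9) and (10) give
$$q\cdot X_z+\bar\Lambda-c\cdot z=\sum_i\lambda_i(f_i(z)+E_i)\le f(z)+3\eta\le\mathrm{OPT}+3\eta.$$
The last two displays and $\alpha_\rho(q)\le\bar\Lambda$ prove (b). ∎

### Proof of Proposition 1

For entropic utility, Hoeffding's lemma gives $\mathbb E[e^{-\theta(X^{(T)}-X)}\mid X]\le e^{\theta^2R^2/(8T)}$, which proves the upper bound. The constant $X=R/2$ has gap $\frac T\theta\log\cosh\frac{\theta R}{2T}$. The inequality $\log\cosh u\ge\frac25\min\{u^2,u\}$ for $u\ge0$ gives the lower bound.

For coherent $\rho$, the constant $X=R/2$ again gives the lower bound. Superadditivity gives $\rho(X^{(T)})\ge\rho(X)+\rho(X^{(T)}-X)$. Given $X$, the difference is an average of $T$ i.i.d. centered variables in $[-R,R]$. It is thus below $R\bar\sigma_T$ in convex order, and (R1) gives the upper bound.

For mean-semideviation, $|\rho(\bar\sigma_T)|=\frac{\gamma_s}2\mathbb E|\bar\sigma_T|=\Theta(\gamma_s/\sqrt T)$. For CVaR, use $|\mathrm{CVaR}_{1/2}(\bar\sigma_T)|=\mathbb E|\bar\sigma_T|$ and the standard binomial bounds
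$$c'e^{-C'Tu^2}\le\mathbb P(\bar\sigma_T\le-u)\le e^{-Tu^2/2}\qquad(0\le u\le1),$$
where $c',C'>0$ are absolute constants. They give $|\mathrm{CVaR}_\alpha(\bar\sigma_T)|=\Theta(\min\{1,\sqrt{\log(1/\alpha)/T}\})$ for $\alpha\le1/2$. In the last row of the table, $|\rho(\bar\sigma_T)|=\gamma_w$ for all $T$. ∎

### Proof of Proposition 2

Suppose that $\rho$ disregards vanishing events. Fix $u,\lambda\in(0,1)$ and let $E=\{X^{(T)}<X-u\}$. Chebyshev's inequality gives $\mathbb P(E)\le R^2/(4Tu^2)$. Since $X^{(T)}\ge(1-\lambda)X-R\mathbf 1_E-u$, concavity gives
$$\rho(X^{(T)})\ge\rho(X)-\lambda R-u+\lambda\,\rho\big(-(R/\lambda)\mathbf 1_E\big).$$
The last term tends to zero uniformly in $X$ as $T\to\infty$. Since $u$ and $\lambda$ are arbitrary, $\pi_\rho(T,R)\to0$.

Otherwise, monotonicity and law invariance give $R,\kappa>0$ such that $\rho(-R\mathbf 1_E)\le-\kappa$ whenever $\mathbb P(E)>0$. We may increase $R$ to an integer. Take the constant $X=R$ in the range $[0,2R]$, and let $E=\{X^{(T)}=0\}$. Put $R_T=R/(1-2^{-T})$. Then $\mathbb E[X^{(T)}\mid\mathbf 1_E]=R_T(1-\mathbf 1_E)$, so (R1) gives $\rho(X^{(T)})\le R_T-\kappa$. As $R_T\to R$ and $\pi_\rho$ is nonincreasing in $T$, we get $\pi_\rho(T,2R)\ge\kappa$ for every $T$. ∎

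### Proof of Lemma 1

Choose a finitely valued $X\in[0,1]$ with $\rho(X)-\rho(X^{(T)})>\eta$. Raise its values slightly within $[0,1]$ and move a little probability to its largest value. This gives $X'$ with rational values and probabilities and with $\rho(X')\ge\rho(X)$.

Let $M$ be a large common denominator of the values of $X'$. Given $X'$, choose a uniform subset of $\{1,\dots,M\}$ of size $MX'$, with indicators $I_1,\dots,I_M$. These are exchangeable and have average $X'$. The law of $\frac1T\sum_{b\le T}I_b$ can be made arbitrarily close to that of $X^{(T)}$. By (R2), $\rho$ is upper semicontinuous on laws supported on $\{0,1/T,\dots,1\}$. We can therefore arrange that
$$\rho(X')-\rho\Big(\frac1T\sum_{b\le T}I_b\Big)>\eta.$$
Set $Z_b=\kappa+(1-2\kappa)I_b$. Each utility changes by at most $\kappa$, so $\rho(\frac1T\sum_{b\le T}Z_b)\le v-\eta/2$.

Among convex combinations of any fixed subset of the $Z_b$, the uniform one has the largest utility. This follows from exchangeability and concavity by averaging over permutations. Completing $w$ to a probability vector now gives the first bound in (4). For the second, delete all but the $T$ largest entries of $w$, which lowers the utility by at most $\operatorname{tail}(w)$. Then complete the remainder to a probability vector on these $T$ indices. ∎

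### Proof of Lemma 2

Let $t_{b\ell}$ count the clauses of block $b$ that contain a variable of group $\ell$. There are at most $dn$ clauses, and each group meets at most $dr$ of them. So a block has expected size at most $dm$, and $\mathbb Et_{b\ell}^2\le2d^2$. Any $T$ blocks leave at most $dn\,e^{-T/r}\le\gamma n/4$ clauses uncovered in expectation.

Changing one membership changes each of the following quantities by an amount bounded independently of $n$. By McDiarmid's inequality and a union bound over constantly many events, with probability $1-o(1)$:

* every block has at most $2dm$ clauses;
* $\sum_\ell t_{b\ell}^2\le3d^2m$ for every $b$;
* any $T$ distinct blocks leave at most $\gamma n/2$ clauses uncovered.

Consider a no-instance. Fix one leader action per group, which defines a full assignment $\sigma$. Fix $T$ distinct blocks and one action for each. Let $N_b$ count the clauses of block $b$ that $\sigma$ violates. Summing over the chosen blocks gives $\sum_bN_b\ge\gamma n/2$.

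Let $\mathcal L_b$ be the set of groups that conflict with the action of block $b$. This action satisfies its block, so each violated clause in the block meets a group in $\mathcal L_b$. By Cauchy–Schwarz,
$$N_b^2\le\Big(\sum_{\ell\in\mathcal L_b}t_{b\ell}\Big)^2\le3d^2m\,|\mathcal L_b|.$$
Using $r\ge T/(2C_1)$, we obtain
$$\frac1T\sum_b\frac{|\mathcal L_b|}m\ge\frac{(\gamma n/(2T))^2}{3d^2m^2}=\frac{\gamma^2r^2}{12d^2T^2}\ge c_0.$$

A distribution on blocks with all masses at most $1/T$ is a mixture of uniform distributions on $T$-sets. Averaging the last bound shows that $\operatorname{conf}(x',y')\ge c_0$ whenever $x'$ has a uniform group marginal and $y'$ uses only block actions, with mass at most $1/T$ per block. Every $x$ is within total variation distance $\tau(x)$ of such an $x'$. Hence $\operatorname{conf}(x,y')\ge c_0/2$ if $\tau(x)\le c_0/2$.

Now take any $y$ with $\operatorname{tail}(y)>0$. Let $w_{(T)}$ be its $T$-th largest block mass. Discard the audit actions and scale each block down to mass $\min\{w_b,w_{(T)}\}$. The remaining mass is $\lambda=Tw_{(T)}+\operatorname{tail}(y)$. Normalizing gives a strategy $y'$ as above with $y\ge\lambda y'$. Therefore $\operatorname{conf}(x,y)\ge\lambda c_0/2\ge\frac{c_0}2\operatorname{tail}(y)$. ∎

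### Proof of Theorem 3

Every probability vector with at most $8T$ nonzero entries is within total variation distance $\eta/T$ of a simple one. Let $(x^*,y^*)$ be a commitment and exact response attaining $V^+$.

*A simple response.* Apply Theorem 1(a) to both players, with $A=A_F$, $X_j^\nu=g_\nu(x^*,e_j)$ and $c_j^\nu=U_\nu(x^*,y^*)$. Here $\mathrm{OPT}\ge0$. After rounding, we obtain a simple $y$ with
$$U_\nu(x^*,y)\ge U_\nu(x^*,y^*)-10\eta\qquad(\nu=L,F).\tag{14}$$

*A certificate in $\mathcal Q$.* Let $q^*$ attain the minimum in (1) at $x^*$. Apply Theorem 1(b) to the follower, with $X_{ij}=u_F(i,j)$ and $c_{ij}=q^*\cdot X_{ij}+\alpha_F(q^*)$. Here $\mathrm{OPT}\le0$.

Round the resulting $z$ and $\omega$ to simple vectors. Each coordinate of $X_z$ moves by at most $\eta/T$. The logarithm of $(1+u)^\ell(2-u)^{T-\ell}$ is $T$-Lipschitz on $[0,1]$, so each posterior in (3) moves by at most $1-e^{-2\eta}\le2\eta$ in total variation. Thus $q$ moves by at most $3\eta$. Each of $q\cdot X_{ij}$ and $\alpha_F(q)$ then changes by at most $3\eta$. We obtain $q\in\mathcal Q$ with
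$$q\cdot X_{ij}+\alpha_F(q)\le q^*\cdot X_{ij}+\alpha_F(q^*)+18\eta\qquad\text{for all }i,j.$$
Averaging over $i$ with weights $x_i^*$ and maximizing over $j$ gives
$$\overline U_q(x^*)\le U_F(x^*,y^*)+18\eta.\tag{15}$$

*Correctness.* Let $v$ be the largest multiple of $\eta$ that is at most $V^+$. By (14) and (15), the triple $(y,q,v)$ has $\phi(x^*)\ge-28\eta$, so it is accepted. The returned triple therefore has $v\ge V^+-\eta$, and its point $x$ has $\phi(x)\ge-31\eta$. For the returned pair, this gives $U_L(x,y)\ge V^+-32\eta$. By (1), $y$ is a $31\eta$-response to $x$.

*Running time.* There are $(n_Ln_FT/\epsilon)^{O(T)}$ triples. For each, computing $\alpha_F(q)$ and maximizing $\phi$ are maximizations of Lipschitz concave functions over a cube and a simplex. The ellipsoid method solves them to any prescribed accuracy in polynomial time from function values [13, Section 4.3]. ∎

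### Proof of Theorem 4

Let $t'<t$. Suppose that $y$ is a $\delta$-response to $x$ in $\Gamma_{t'}$ and that $y'$ is an exact response to $x$ in $\Gamma_t$. Adding the two optimality inequalities gives
$$U_L(x,y')\ge U_L(x,y)-\frac{\delta}{t-t'}.\tag{16}$$
With $\delta=0$, this shows that $V(t)=V^+(\Gamma_t)$ is nondecreasing.

For each integer $0\le k\le2/\epsilon$, let $t_k=\inf\{t\in[0,\bar t]:V(t)\ge k\epsilon/2\}$ whenever this set is nonempty. Exclude the intervals $[t_k,t_k+\zeta]$, of which there are at most $3/\epsilon$. For any remaining $t$, take $k=\lfloor2V(t)/\epsilon\rfloor$. Then $t-\zeta>t_k\ge0$, so $V(t-\zeta)\ge V(t)-\epsilon/2$.

Form $\Gamma_{t-\zeta}$ by subtracting $\zeta\,\mathbb E\,u_L(i,j)$ from the follower's rewards in $\Gamma_t$. Compute a $\delta$-solution $(x,y)$ of this game with $\delta=\epsilon\zeta/4$. By (16), every exact response $y'$ to $x$ in $\Gamma_t$ satisfies
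$$U_L(x,y')\ge V(t-\zeta)-\delta-\epsilon/4\ge V(t)-\epsilon.\qquad∎$$
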